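\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Fortune favors the bold in every dimension]
{Many judges, many prizes:\\ Fortune favors the bold in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A small school is more likely than a large one to top a league table by luck
alone. Evans, Rivest and Stark proved a general theorem of this kind for
Thurstonian models in which each item has a single score, whose sign is
independent of its magnitude. We extend their theorem to items with any number
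of attributes. Judges combine the attributes linearly, with weights in a given
polyhedral cone. Under a reflection inequality, which reduces to the original
hypothesis in the original model, a bolder item is at least as likely to be
some judge's favorite. Directions and magnitudes need not be independent.

We also take up their question about sets of items and sets of ranks. For a
single score, we find a necessary and sufficient condition on the law of the
signs for boldness always to help a team of $a$ items out of $n$ to take at
least $m$ of the first $r$ places. For fair signs, and apart from trivial
cases, the condition is $2m\le a+1$ and $2(r-m)\le n-a-1$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the students in a state are tested in reading, mathematics and
science. A school can advertise itself as the best in the state if some
weighting of the three subjects puts its average score first. With only one
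subject, it is well known that chance favors small schools, whose averages
fluctuate more \cite{Wai}. With several subjects, a number of schools may be
entitled to make the claim, each using weights chosen after seeing the data.
Are small schools still favored? And if prizes go to the ten best schools,
are small schools, or districts made up of them, more likely to win?

The starting point is a theorem of Evans, Rivest and Stark \cite{ERS}. In a
Thurstonian model \cite{Thu}, the items $k\in[n]:=\{1,\ldots,n\}$, $n\ge2$,
have random real scores $Z_k$, almost surely without ties, and lower scores
are preferred. Let
\begin{equation}\label{E:ERS}
Z_k=S_k\eta_k(Y_k),\qquad k\in[n],
\end{equation}
where $S=(S_1,\ldots,S_n)$ is an exchangeable vector of signs,
$Y=(Y_1,\ldots,Y_n)$ is exchangeable and independent of $S$, and
$\eta_1\ge\cdots\ge\eta_n\ge0$. Items with lower labels are thus ``bolder.''
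Write $w_h$ for the probability of any one sign pattern with exactly $h$ minus
signs, and put $w_h=0$ unless $0\le h\le n$. By Theorem~3.1 and Remark~3.2 of
\cite{ERS}, if $w_2\ge w_0$, then the probability that item $k$ comes first is
nonincreasing in $k$. Their concluding section poses two problems: to find more
general conditions, and to obtain inequalities for sets of items and sets of
ranks.

To describe our setting, give item $k$ a vector of attributes $Z_k\in\bR^d$,
and fix a convex cone $C\ne\{0\}$ in $\bR^d$. A \emph{judge} is a vector
$u\in C$, and it gives item $k$ the score $u\cdot Z_k$. Call an item a
\emph{contender} if it is the favorite of at least one judge, and set
\begin{equation}\label{E:p}
p_k:=\bP\{\exists\,u\in C:\ u\cdot Z_k<u\cdot Z_\ell\text{ for all }\ell\ne k\}.
\end{equation}
If $d=1$ and $C=\bR_+$, this is the probability of coming first. If
$C=\bR^d_+$, it is the probability of coming first for some nonnegative
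weighting. If $C=\bR^d$, it is the probability that $Z_k$ lies outside the
convex hull of the other points. In none of these cases does boldness always
help. For example, a vertex that is pushed away from the origin may move into
the hull of the other points.

\emph{We prove that $p_1\ge\cdots\ge p_n$ in every dimension and for every
polyhedral cone, under a hypothesis that becomes $w_2\ge w_0$ in the model
\eqref{E:ERS}. For that model we also determine exactly when the ordering
extends to teams competing for the first $r$ places.}

We briefly review related work. For a single score, Gaba, Tsetlin and Winkler
\cite{GTW} found that a contestant gains from extra variability when fewer than
half of the contestants win, and they studied the effect of variances and
correlations in a multinormal model. The threshold $r\le n/2$ that we obtain
for teams of size one is therefore theirs in that setting. Labo \cite{Lab}
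studies the ranks of independent Gaussians with one outlier. The asymptotics of
the probability of coming first are treated in \cite{DR,ZMM}.

For $C=\bR^d$, the number $1-p_k$ is an absorption probability. Wendel
\cite{Wen} computed the probability that symmetric random points contain the
origin in their convex hull, and bounds for other points are given in
\cite{HLO}. Kabluchko and Zaporozhets \cite{KZ} computed $p_k$ for spherical
Gaussians when all the rivals of item $k$ have the same variance. The closest
monotonicity result we know is due to Liu \cite{Liu}: for $d+1$ independent and
identically distributed (IID) points with an angularly symmetric density, the
probability that their hull contains a given point does not increase as that
point moves along a ray from the center. Our proof deforms a configuration and
pairs off the changes that occur along the way. Arguments of this type appear
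in \cite{Liu}, in the work of Wagner and Welzl \cite{WW}, and in the
wall-crossing proofs of Kabluchko and Tarasov \cite{KT}. Two further devices,
breaking ties with added noise and interchanging $\eta_i$ with $\eta_j$, are
taken from \cite{ERS}.

Section~\ref{S:Gauss} treats Gaussian points and $C=\bR^d$ by means of an exact
identity. Section~\ref{S:main} contains the main theorem, and
Section~\ref{S:teams} the theorem on teams. We specialize both to independent
random variables in Section~\ref{S:indep} and give two applications in
Section~\ref{S:appl}. Appendix~A shows that the two extensions cannot simply
be combined.

\section{Motivating Gaussian example}\label{S:Gauss}

Unlike the ordinary convex hull, the symmetric hull
\[
K_J:=\conv\{\pm Z_\ell:\ell\in J\}
\]
can only grow when a point is pushed outward. The following identity expresses
$p_k$ in terms of these sets.

\begin{proposition}\label{P:Gauss}
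Let $C=\bR^d$, $n\ge d+2$ and $Z_k=\sigma_kX_k$, where $\sigma_k>0$ and the
$X_k$ are independent standard Gaussian vectors in $\bR^d$. Then
\begin{equation}\label{E:identity}
1-p_k=2^{-(n-2)}
\sum_{\substack{J\subseteq[n]\setminus\{k\}\\ \#J\in\{d+1,d+3,\ldots\}}}
\bP\{Z_k\in K_J\}.
\end{equation}
Consequently, $\sigma_i>\sigma_j$ implies $p_i>p_j$.
\end{proposition}

\begin{proof}
For $J\subseteq[n]\setminus\{k\}$, let $h(J)$ be the indicator of
$\{Z_k\in K_J\}$, and let $c(J)$ be the number of $s\in\{-1,+1\}^J$ for which
$Z_k\in\conv\{s_\ell Z_\ell:\ell\in J\}$. Almost surely, $Z_k$ is not in the
convex hull of any $d$ of the points $\pm Z_\ell$, $\ell\ne k$. By
Carath\'eodory's theorem, if the hull of some of these points contains $Z_k$,
then it is $d$-dimensional and has $Z_k$ in its interior.

We claim that, for all $I\subseteq[n]\setminus\{k\}$,
\begin{equation}\label{E:Euler}
\sum_{J\subseteq I}(-1)^{\#J-d-1}c(J)=\bigl(1+(-1)^{\#I-d-1}\bigr)h(I).
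\end{equation}
Both sides vanish if $\#I\le d$ or $h(I)=0$. Otherwise the affine space
$\{y\in\bR^I:\sum_\ell y_\ell Z_\ell=Z_k\}$ cuts the unit $\ell_1$ ball in a
polytope of dimension $\#I-d$. It meets the face of the ball with support $J$
and signs $s$ exactly when $s$ is counted by $c(J)$. It then passes through the
relative interior of that face, and the intersection has dimension $\#J-1-d$.
These intersections are the nonempty proper faces of the polytope, so
\eqref{E:Euler} is Euler's relation.

M\"obius inversion of \eqref{E:Euler} gives
$c([n]\setminus\{k\})=2\sum_J h(J)$, summed over the sets $J$ in
\eqref{E:identity}. By symmetry, $1-p_k=2^{-(n-1)}\bE[c([n]\setminus\{k\})]$.
This proves \eqref{E:identity}.

Now suppose that $\sigma_i>\sigma_j$. Interchanging these two parameters turns
$p_i$ into $p_j$. In \eqref{E:identity} with $k=i$, it moves $Z_i$ toward the
origin and can only enlarge $K_J$. Every term increases strictly, because $X_i$
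lies in $\sigma_j^{-1}K_J\setminus\sigma_i^{-1}K_J$ with positive probability.
The sum is nonempty, so $p_i>p_j$.
\end{proof}

\begin{remark}
The proof of \eqref{E:identity} works whenever $(Z_1,\ldots,Z_n)$ has a density
that is invariant under changing the signs of individual points. Letting
$\sigma_k\downarrow0$ recovers Wendel's formula. An identity in a similar
spirit, between the facets of the ordinary and symmetric hulls of certain
Poisson processes, is \cite[Theorem~2.17]{KMTT}. For general cones and
asymmetric laws we use a different argument.
\end{remark}

\section{Main theorem}\label{S:main}

Let $C\ne\{0\}$ be a polyhedral cone. By a \emph{face} we mean a nonempty face
of $C$ other than $\{0\}$, possibly $C$ itself. For a face $G$, let $\rho_G$ be
the orthogonal map that negates $\lin G$ and fixes $G^\perp$ pointwise. For
$F\subseteq[n]$ and $x=(x_1,\ldots,x_n)\in(\bR^d)^n$, let $\rho_{G,F}x$ be the
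result of applying $\rho_G$ to the entries $x_k$ with $k\in F$. Put
\[
H_G:=\{x:\ \exists\,u\in G\text{ with }|u|=1\text{ and }
u\cdot x_k\ge0\text{ for all }k\}.
\]
This closed set consists of the configurations in which some judge in $G$ finds
no item better than the origin. Finally, define the \emph{margin}
\[
\mu_k(z):=\max_{u\in C,\,|u|=1}\ \min_{\ell\ne k}\ u\cdot(z_\ell-z_k).
\]
It is continuous in $z$, and it is positive exactly when $k$ is a contender.

\begin{theorem}\label{T:main}
Let $Z_k=\eta_k(Y_k)X_k$, $k\in[n]$, where:
\begin{itemize}
\item the pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ are exchangeable, with values in
$\bR^d\times E$ for a measurable space $E$;
\item the functions $\eta_k:E\to\bR_+$ are measurable, and
$\eta_1\ge\cdots\ge\eta_n$;
\item for every face $G$, every $F\subseteq[n]$ with $\#F=\dim G+1$, and every
measurable $B\subseteq H_G\times E^n$,
\begin{equation}\label{E:R}
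\bP\{(X,Y)\in B\}\le\bP\{(\rho_{G,F}X,Y)\in B\};
\end{equation}
\item there are no ties, in the sense that $\bP\{\mu_k(Z)=0\}=0$ for all $k$.
\end{itemize}
Then the probabilities \eqref{E:p} satisfy $p_1\ge p_2\ge\cdots\ge p_n$.
\end{theorem}

\begin{proof}
Fix $i<j$. Let $(\tilde\eta_k)$ be the list $(\eta_k)$ with entries $i$ and $j$
interchanged, and put $\tilde Z_k=\tilde\eta_k(Y_k)X_k$. By exchangeability,
$\mu_i(\tilde Z)$ has the same law as $\mu_j(Z)$. We must therefore show that
\begin{equation}\label{E:goal}
\bP\{\mu_i(Z)>0\}\ge\bP\{\mu_i(\tilde Z)>0\}.
\end{equation}
We deform $\tilde Z$ into $Z$, and use a reflection to match each way in which
$i$ can drop out of contention with a way in which it can enter. The first four
steps are deterministic.

\medskip\noindent\emph{Step 1: Gains and losses.}
Fix $b(0),b(1)\in(0,\infty)^n$ with
\begin{equation}\label{E:b}
b_i(1)<b_i(0),\qquad b_k(1)\ge b_k(0)\quad(k\ne i).
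\end{equation}
For $x\in(\bR^d)^n$ and $t\in[0,1]$, put $b(t)=(1-t)b(0)+tb(1)$ and
$z_k(t)=x_k/b_k(t)$. Say that $i$ \emph{leads at level $\tau$} at time $t$ if
some $u\in C$, called a witness, satisfies
\[
u\cdot z_i(t)<\tau<u\cdot z_k(t)\qquad(k\ne i).
\]
Equivalently, $u\cdot x_i<\tau b_i(t)$ and $u\cdot x_k>\tau b_k(t)$ for
$k\ne i$. By \eqref{E:b}, a lead at level $-1$ persists at later times, a lead
at level $+1$ also holds at earlier times, and a lead at level $0$ does not
depend on the time.

Since judges can be rescaled, $i$ is a contender if and only if it leads at
level $+1$ or $-1$. It leads at both levels if and only if it leads at level
$0$. Indeed, the sum of witnesses for $+1$ and $-1$ is a witness for $0$, and a
large multiple of a witness for $0$ is a witness for both $+1$ and $-1$.

Say that there is a \emph{loss} if $i$ leads at level $+1$ at time $0$ but not
at time $1$. Say that there is a \emph{gain} if $i$ leads at level $-1$ at time
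$1$ but not at time $0$. By inclusion--exclusion,
\begin{equation}\label{E:balance}
\mathbf 1\{\mu_i(z(1))>0\}-\mathbf 1\{\mu_i(z(0))>0\}
=\mathbf 1\{\text{gain}\}-\mathbf 1\{\text{loss}\}.
\end{equation}

Let $C^*=\{\xi:u\cdot\xi\ge0\text{ for all }u\in C\}$. A \emph{type} is a pair
$(G,F)$, where $G$ is a face, $i\in F\subseteq[n]$ and $\#F=\dim G+1$. A
\emph{crossing} of type $(G,F)$ at level $\tau\in\{-1,+1\}$ is a pair $(u,t)$,
with $u$ in the relative interior of $G$ and $0<t<1$, such that
\begin{itemize}
\item[(a)] $u\cdot z_k(t)=\tau$ for $k\in F$, and $u\cdot z_k(t)>\tau$ for
$k\notin F$;
\item[(b)] $\xi:=z_i(t)-\sum_{k\in F\setminus\{i\}}\lambda_kz_k(t)\in C^*$ for
some probability vector $\lambda$.
\end{itemize}
Let $D^\pm_{G,F}$ be the set of $x$ that have such a crossing at level $\pm1$.
Membership is a semialgebraic, hence Borel, condition on $(x,b(0),b(1))$. By
(a), $D^+_{G,F}\subseteq H_G$.

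Call $x$ \emph{generic} if the following hold for every face $G$:
\begin{itemize}
\item[(G1)] whenever $\#F\le\dim G$, the map $v\mapsto(v\cdot x_k)_{k\in F}$
from $\lin G$ to $\bR^F$ is onto;
\item[(G2)] for $v\in\lin G$ and $t\in[0,1]$, the equation $v\cdot z_k(t)=1$
holds for at most $\dim G+1$ indices $k$, and for at most $\dim G$ indices if
$t=1$.
\end{itemize}

\medskip\noindent\emph{Step 2: If $x$ is generic and there is a loss, then
there is a crossing at level $+1$.}
The times at which $i$ leads at level $+1$ form an interval $[0,t)$ with
$0<t\le1$. Write $z_k=z_k(t)$. By rescaling and Step~1,
\begin{equation}\label{E:nolead}
\text{at time $t$, item $i$ does not lead at any level $\tau\ge0$.}
\end{equation}
Choose witnesses $u_m$ at times $t_m\uparrow t$, and let $(u,\tau)$ be a limit
point of the unit vectors $(u_m,1)/|(u_m,1)|$. Then $u\in C$, $\tau\ge0$ and
\[
u\cdot z_i\le\tau\le u\cdot z_k\qquad(k\ne i).
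\]
We have $u\ne0$, since otherwise $1=\tau\le0$. Let $G$ be the face with $u$ in
its relative interior, and let $F=\{k:u\cdot z_k=\tau\}$.

If $\#F\le\dim G$, then by (G1) a small change of $u$ within $G$ makes all the
displayed inequalities strict, contrary to \eqref{E:nolead}. Hence
$\#F>\dim G$. The map in (G1) is a bijection for sets of size $\dim G$, so
$\tau=0$ would force $u=0$. We may therefore rescale so that $\tau=1$. Now (G2)
gives $\#F=\dim G+1$ and $t<1$. Also $i\in F$, for otherwise $i$ would lead at a
level slightly below $1$. Thus $(G,F)$ is a type and (a) holds.

Suppose that (b) fails. Then the compact convex set
$z_i-\conv\{z_k:k\in F\setminus\{i\}\}$ is disjoint from $C^*$. Strict
separation gives $v\in C^{**}=C$ with $v\cdot z_i<v\cdot z_k$ for all
$k\in F\setminus\{i\}$. For small $\delta>0$, the judge $u+\delta v$ witnesses a
lead at a level near $1$. This contradicts \eqref{E:nolead}.

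\medskip\noindent\emph{Step 3: $\rho_{G,F}$ maps $D^+_{G,F}$ into $D^-_{G,F}$.}
Let $(u,t)$ be a crossing at level $+1$. Since $u\in G$, the reflection changes
the scores of the items in $F$ from $+1$ to $-1$. The other scores still exceed
$1$, so (a) holds at level $-1$. The linear functional $v\mapsto v\cdot\xi$ is
nonnegative on $G$, and by (a) it vanishes at the relative interior point $u$.
Hence $\xi\in G^\perp$ and $\rho_G\xi=\xi$, so (b) is preserved.

\medskip\noindent\emph{Step 4: If there is a crossing at level $-1$, then there
is a gain. If $x$ is generic, all such crossings have the same type.}
Let $(u,t)$ be a crossing of type $(G,F)$ at level $-1$. By (b), no judge
strictly prefers $i$ to every item of $F\setminus\{i\}$ at time $t$. So $i$ does
not lead at level $-1$ at time $t$ or earlier. For $t'>t$, (a) and \eqref{E:b}
give
\[
u\cdot x_i<-b_i(t'),\qquad u\cdot x_k\ge-b_k(t')\quad(k\ne i).
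\]
Then $(1-\delta)u$ is a witness at level $-1$ for small $\delta>0$. So there is
a gain, and the time $t$ is determined by $x$.

Suppose that $(u',t)$ is a crossing at level $-1$ of type $(G',F')\ne(G,F)$.
Let $u''=(u+u')/2$, and let $G''$ be the face with $u''$ in its relative
interior. It contains both $G$ and $G'$. The judge $u''$ gives score $-1$ to
the items in $F\cap F'$, which include $i$, and higher scores to the rest. If
$G\ne G'$, then
\[
\#(F\cap F')\le\min(\dim G,\dim G')+1\le\dim G''.
\]
If $G=G'$, then $F\ne F'$, and again $\#(F\cap F')\le\dim G''$. By (G1), a
small change of $u''$ within $G''$ makes $i$ lead at level $-1$ at time $t$.
This is a contradiction.

\medskip\noindent\emph{Step 5: Averaging.}
Let $\Gamma$ be standard Gaussian in $(\bR^d)^n$, let $T_1,\ldots,T_n$ be IID
exponential, and take $\Gamma$, $T$ and $(X,Y)$ independent. For $\epsilon>0$,
apply the preceding steps to $x=X^\epsilon:=X+\epsilon\Gamma$ and
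\[
b_k(1)=\frac1{\eta_k(Y_k)+\epsilon}+\epsilon T_k,\qquad
b_k(0)=\frac1{\tilde\eta_k(Y_k)+\epsilon}+\epsilon T_k+\epsilon\mathbf 1\{k=i\}.
\]
Then \eqref{E:b} holds, and $z(1)\to Z$ and $z(0)\to\tilde Z$ as
$\epsilon\downarrow0$. The sets $D^\pm_{G,F}$ now depend on $(Y,T)$ and
$\epsilon$.

Condition (G1) holds almost surely because $X^\epsilon$ has a density. For
(G2), condition on $(X^\epsilon,Y)$. The equations $v\cdot x_k=b_k(t)$,
$k\in F$, have a solution $(v,t)$ with $v\in\lin G$ only if $(T_k)_{k\in F}$
lies in a certain affine subspace of dimension at most $\dim G+1$. For $t=1$
the dimension is at most $\dim G$. Since $T$ has a density, (G2) also holds
almost surely.

Given $(\Gamma,T)$, the event $\{X^\epsilon\in D^+_{G,F},\,X\in H_G\}$ has the
form $\{(X,Y)\in B\}$ with $B\subseteq H_G\times E^n$. Using in turn
\eqref{E:R}, the invariance of the law of $\Gamma$, and Step~3 for the
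involution $\rho_{G,F}$, we get
\begin{align*}
\bP\{X^\epsilon\in D^+_{G,F},\,X\in H_G\}
&\le\bP\{\rho_{G,F}X+\epsilon\Gamma\in D^+_{G,F}\}\\
&=\bP\{\rho_{G,F}X^\epsilon\in D^+_{G,F}\}
\le\bP\{X^\epsilon\in D^-_{G,F}\}.
\end{align*}
Moreover, $D^+_{G,F}\subseteq H_G$, and
$\bP\{X^\epsilon\in H_G,\,X\notin H_G\}\to0$ because $H_G$ is closed. There are
finitely many types, so Steps~2 and~4 give
\begin{align*}
\bP\{\text{loss}\}&\le\sum_{(G,F)}\bP\{X^\epsilon\in D^+_{G,F}\}\\
&\le\sum_{(G,F)}\bP\{X^\epsilon\in D^-_{G,F}\}+o(1)
\le\bP\{\text{gain}\}+o(1).
\end{align*}
Take expectations in \eqref{E:balance} and let $\epsilon\downarrow0$. The
function $\mu_i$ is continuous and is almost surely nonzero at $Z$ and at
$\tilde Z$, so \eqref{E:goal} follows.
\end{proof}

\begin{remark}
Take $d=1$, $C=\bR_+$ and $X=S$. The only face is $\bR_+$. Condition
\eqref{E:R} says that, given $Y$, each pattern with exactly two minus signs is
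at least as likely as the pattern with none. If $S$ is independent of $Y$, this
is $w_2\ge w_0$. So Theorem~\ref{T:main} contains \cite[Theorem~3.1]{ERS}, and
even for $d=1$ it removes the independence assumption.

The absence of ties is part of the definition of a Thurstonian model in
\cite{ERS}, although it is not repeated in the theorem there. It cannot be
dropped. Let $n=3$, let the signs be IID and fair, and let $Y$ be a uniform
ordering of $\{1,2,3\}$. Let $\eta_1$ take the values $2,1,1$ and let
$\eta_2=\eta_3$ take the values $2,1,\frac12$. Then
$p_1=\frac7{24}<\frac5{16}=p_2$.
\end{remark}

\begin{remark}
Exchangeability was used only to reduce the theorem to \eqref{E:goal}. Under
\eqref{E:R} alone, $p_i$ cannot decrease when $\eta_i$ is raised and the other
functions $\eta_k$ are lowered, provided that neither model has ties.
\end{remark}

\begin{remark}\label{R:strict}
Suppose that $X$ has an everywhere positive density and satisfies \eqref{E:R},
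that the $\eta_k$ are constants $\sigma_1>\cdots>\sigma_n>0$, and that $C$ has
a face $G$ with $\dim G\le n-2$. Then $p_1>\cdots>p_n$.

To see this, run the proof with $x=X$ and $b_k(1)=1/\sigma_k$, and with $b(0)$
obtained from $b(1)$ by interchanging entries $i$ and $j$. Condition (G1) holds
almost surely. So does (G2), because the vectors $(b_k(t))_{k\in F}$ are nonzero
and lie in a fixed plane (a fixed line for $t=1$), which almost every subspace
of complementary dimension meets only at $0$. The proof shows that, for each
type,
\[
p_i-p_j\ge\bP\{X\in D^-_{G,F}\setminus\rho_{G,F}D^+_{G,F}\}.
\]
A generic $x$ has at most one crossing at level $-1$, by Step~4 and (G1). If
$x\in\rho_{G,F}D^+_{G,F}$, then the items outside $F$ have scores above $1$ at
that crossing. Since $F\ne[n]$, it suffices to find an open set of $x$ with a
crossing of type $(G,F)$ at level $-1$ at which those scores are near $0$.

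Take $t=\frac12$ and $u\ne0$ in the relative interior of $G$. Let the points
$z_k(t)$, $k\in F\setminus\{i\}$, form a basis of $\lin G$ and have score $-1$.
Let $z_i(t)$ be their average plus a vector $\xi$ interior to $C^*\cap G^\perp$
relative to $G^\perp$. Such a vector exists because $C$ is polyhedral. Put the
other points at $0$. By \eqref{E:b}, the linear system $u\cdot x_k+b_k(t)=0$,
$k\in F$, in the unknowns $(u,t)\in\lin G\times\bR$ is nonsingular. So $u$ and
$t$ vary continuously under small changes of $x$. The same is then true of
$\xi\in G^\perp$ and of the barycentric coordinates $\lambda$ of the projection
of $z_i(t)$ onto $\lin G$. Hence the crossing persists.
\end{remark}

\section{Teams and lower ranks}\label{S:teams}

We return to the model \eqref{E:ERS}. Fix a team size $a$, a number of prizes
$r$ and a quota $m$. For $A\subseteq[n]$ with $\#A=a$, put
\[
p_A:=\bP\{\text{at least $m$ members of $A$ have rank at most $r$}\}.
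\]
We assume that $1\le m\le a$ and $0\le r-m\le n-a-1$, since otherwise the event
is certain or impossible. Write $A\succeq B$ if, for every $h$, the $h$th
smallest label in $A$ is at most the $h$th smallest label in $B$. In words, the
two teams can be paired off so that each member of $A$ is at least as bold as
its partner. This order is generated by the moves that replace a member $k$ by
a nonmember $k+1$.

\begin{theorem}\label{T:teams}
Fix the law of the exchangeable sign vector $S$. The following are equivalent:
\begin{itemize}
\item[(i)] in every model \eqref{E:ERS} without ties, $A\succeq B$ implies
$p_A\ge p_B$;
\item[(ii)] for all integers $0\le\alpha\le m-1$ and $0\le\beta\le r-m$,
\begin{multline}\label{E:teams}
\binom{a-m}{\alpha}\binom{n-a-1-r+m}{\beta}
\sum_h\binom{\alpha+\beta}{h}w_{r+1+h}\\
\ge\binom{m-1}{\alpha}\binom{r-m}{\beta}
\sum_h\binom{\alpha+\beta}{h}w_{r-1-h}.
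\end{multline}
\end{itemize}
\end{theorem}

\begin{proof}
Let $q(A)$ be the value of $p_A$ when the magnitudes are constants
$c_1>\cdots>c_n>0$. It does not depend on the choice of these constants.
Suppose that $k\in A$ and $k+1\notin A$, and let $A'$ be $A$ with $k$ replaced
by $k+1$. Let $L=\{k+2,\ldots,n\}$, $\alpha=\#(L\cap A)$ and
$\beta=\#(L\setminus A)$. Then $[k-1]$ contains $a-1-\alpha$ members and
$n-a-1-\beta$ nonmembers.

Since $S$ is exchangeable, $q(A')$ is the probability that $A$ meets its quota
after $c_k$ and $c_{k+1}$ are interchanged. The interchange affects the ranking
only if $S_k=S_{k+1}$, and then these two items trade adjacent ranks. This
changes the outcome exactly when the items ahead of both are $m-1$ members and
$r-m$ nonmembers.

If $S_k=S_{k+1}=-1$, the interchange hurts $A$. The items ahead of the pair are
those of $[k-1]$ with negative sign. Summing over the number $h$ of negative
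signs in $L$, we find that success turns into failure with probability
\[
\binom{a-1-\alpha}{m-1}\binom{n-a-1-\beta}{r-m}
\sum_h\binom{\alpha+\beta}{h}w_{r+1+h}.
\]
If $S_k=S_{k+1}=+1$, the interchange helps $A$. The items behind the pair are
those of $[k-1]$ with positive sign. They must consist of $a-m$ members and
$n-a-1-r+m$ nonmembers. Summing over the number $h$ of positive signs in $L$,
we find that failure turns into success with probability
\[
\binom{a-1-\alpha}{a-m}\binom{n-a-1-\beta}{n-a-1-r+m}
\sum_h\binom{\alpha+\beta}{h}w_{r-1-h}.
\]
Now use $\binom{N-x}{y}\binom Nx=\binom Ny\binom{N-y}{x}$. It shows that
$q(A)-q(A')$ is the left side of \eqref{E:teams} minus the right side,
multiplied by the positive number
\[
\binom{a-1}{m-1}\binom{n-a-1}{r-m}
\binom{a-1}{\alpha}^{-1}\binom{n-a-1}{\beta}^{-1}.
\]
Every pair with $0\le\alpha\le a-1$ and $0\le\beta\le n-a-1$ arises from some
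$A$ and $k$. Outside the range in (ii), the right side of \eqref{E:teams} is
zero. Hence (ii) holds if and only if $A\succeq B$ implies $q(A)\ge q(B)$. In
particular, (i) implies (ii).

Conversely, assume (ii) and consider any model without ties. Replace the
magnitudes by $\eta_\ell(Y_\ell)+\epsilon T_\ell$, where the $T_\ell$ are IID
exponential and independent of $(S,Y)$. The new magnitudes are almost surely
positive and distinct. Let $M(A)$ be the set of positions held by $A$ when the
items are listed by decreasing magnitude. Since $S$ is exchangeable and
independent of $(Y,T)$, the perturbed probability is
$p_A^\epsilon=\bE[q(M(A))]$.

Let $A'$ be as above, and define $\tilde M(A)$ like $M(A)$, but with $\eta_k$
and $\eta_{k+1}$ interchanged. By exchangeability,
$p^\epsilon_{A'}=\bE[q(\tilde M(A))]$. The interchange lowers the magnitude of
a member and raises that of a nonmember. So, for each $h$, it cannot reduce the
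number of nonmembers above the $h$th largest member. Thus
$M(A)\succeq\tilde M(A)$ and $p_A^\epsilon\ge p^\epsilon_{A'}$. Letting
$\epsilon\downarrow0$ proves (i).
\end{proof}

\begin{remark}
For $a=m=r=1$, condition (ii) is the single inequality $w_2\ge w_0$. This
recovers \cite[Theorem~3.1]{ERS} again, and shows that its hypothesis on the
signs is necessary.
\end{remark}

\section{Independent random variables}\label{S:indep}

Both theorems take a simpler form for independent items.

\begin{corollary}\label{C:indep}
Let $Z_k=W_kX_k$, $k\in[n]$, where:
\begin{itemize}
\item $W_1,\ldots,W_n$ are independent, positive and stochastically
nonincreasing in $k$;
\item $X_1,\ldots,X_n$ are IID with a density on $\bR^d$, and are independent
of $(W_1,\ldots,W_n)$.
\end{itemize}
Then $p_1\ge\cdots\ge p_n$ in each of the following cases:
\begin{enumerate}
\item $C=\bR^d$, and $X_1$ has the same law as $-X_1$;
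\item $C=\bR^d_+$, and the law of $X_1$ is invariant under changes of sign of
the coordinates;
\item $C$ is any convex cone, and $X_1$ is an invertible linear image of a
spherically symmetric vector.
\end{enumerate}
\end{corollary}

\begin{proof}
As in \cite{ERS}, write $W_k=\eta_k(Y_k)$, where the $Y_k$ are IID uniform and
$\eta_k$ is the quantile function of $W_k$. In case (3), if $X_k=MX_k'$, we
replace $X_k$ by $X'_k$ and $C$ by $M^{\mathsf T}C$. So we may assume that
$X_1$ is spherically symmetric.

Suppose first that $C$ is polyhedral. In all three cases every $\rho_G$
preserves the law of $X_1$, so \eqref{E:R} holds with equality. It remains to
exclude ties. Since $Z$ has a density, almost surely any $\dim G$ or fewer of
the vectors $Z_\ell-Z_k$, $\ell\ne k$, have linearly independent projections
onto $\lin G$, for every face $G$. Suppose that $\mu_k(Z)=0$, with the maximum
attained at a point $u$ in the relative interior of $G$. As $u\ne0$, fewer than
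$\dim G$ rivals tie with $k$ for this judge. A small change of $u$ within $G$
breaks all these ties in favor of $k$, which is a contradiction. So
Theorem~\ref{T:main} applies.

For a general cone in case (3), let $C_N$ be generated by the first $N$ terms
of a dense sequence in $C\setminus\{0\}$. The inequalities in \eqref{E:p} are
strict, so the event for $C_N$ increases to the event for $C$.
\end{proof}

\begin{corollary}\label{C:teams}
Let the signs be IID with $\bP\{S_1=-1\}\ge\frac12$. Then statement (i) of
Theorem~\ref{T:teams} holds if
\begin{equation}\label{E:half}
2m\le a+1\qquad\text{and}\qquad 2(r-m)\le n-a-1.
\end{equation}
For fair signs, \eqref{E:half} is also necessary.
\end{corollary}

\begin{proof}
Under \eqref{E:half}, each of the first two binomial coefficients on the left
of \eqref{E:teams} is at least its counterpart on the right. Also $2r\le n$ and
$w_0\le\cdots\le w_n$, so $w_{r+1+h}\ge w_{r-1-h}$ for $0\le h\le r-1$. This
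gives \eqref{E:teams}.

For fair signs, the sum on the right of \eqref{E:teams} equals
$2^{\alpha+\beta-n}$, and the sum on the left is no larger. If the first
inequality in \eqref{E:half} fails, then \eqref{E:teams} fails at
$(\alpha,\beta)=(1,0)$. If the second fails, then \eqref{E:teams} fails at
$(0,1)$.
\end{proof}

\begin{remark}
Taking $a=m=1$ shows that a bolder item is at least as likely to be among the
first $r$, for every $r\le n/2$. On the other hand, boldness need not help a
pair to take both of the first two places. With $n=4$, fair signs and constant
magnitudes, $q(\{1,4\})=\frac18$, whereas $q(\{3,4\})=\frac14$.
\end{remark}

\section{Applications}\label{S:appl}

\subsection{Schools tested in several subjects}

Suppose that the students' vectors of marks in $d$ subjects are IID Gaussian,
with an arbitrary nonsingular covariance matrix $\Sigma$. Let there be $n\ge3$
schools, of sizes $N_1<\cdots<N_n$. After centering and changing sign, the
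school averages are $N_k^{-1/2}\Sigma^{1/2}X_k$, with the $X_k$ IID standard
Gaussian. Nonnegative weightings of the subjects correspond to the cone
$C=\Sigma^{1/2}\bR^d_+$, which has faces of dimension one. By
Remark~\ref{R:strict}, the probability that school $k$ comes first for some
weighting is strictly decreasing in $k$. This holds however many subjects there
are and however they are correlated.

\subsection{Correlated contestants}

Let $d=1$, $C=\bR_+$ and $n\ge3$. Let $Z_k=\sigma_kX_k$, where $X$ is a centered
Gaussian vector with unit variances and common correlation
$\gamma\in(-\frac1{n-1},1)$. For $\gamma\ne0$ the signs are not independent of
the magnitudes. We claim that \emph{$p_1\ge\cdots\ge p_n$ for all
$\sigma_1\ge\cdots\ge\sigma_n>0$ if and only if $\gamma\le0$.}

The density of $X$ is proportional to
\[
\exp\Bigl\{-\frac1{2(1-\gamma)}\Bigl[\sum_kx_k^2
-\frac{\gamma}{1+(n-1)\gamma}\Bigl(\sum_kx_k\Bigr)^2\Bigr]\Bigr\}.
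\]
If every $x_k$ is positive, then negating two coordinates strictly reduces
$|\sum_kx_k|$. For $\gamma\le0$ this does not reduce the density, so
\eqref{E:R} holds and Theorem~\ref{T:main} applies. For $\gamma>0$ it strictly
reduces the density, so the signs of $X$ have $w_2<w_0$. Taking
$\sigma_k=\delta^k$ and $\delta\downarrow0$, we get $p_{n-1}\to w_1+w_2$ and
$p_n\to w_0+w_1$. Hence $p_{n-1}<p_n$ for small $\delta$.

\section{Discussion and Conclusions}

The advantage of the bold does not require a one-dimensional scale of merit or
signs that are independent of magnitudes. In the proof, an item drops out of
contention at a tie among $\dim G+1$ items, and reflecting just those items
produces a tie at which it enters contention. For a single score the tie
involves two items, which is why the hypothesis in \cite{ERS} compares two minus
signs with none.

Some questions remain. We have shown that \eqref{E:R} is necessary for the
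model \eqref{E:ERS} and for equicorrelated Gaussians, but we do not claim that
it is necessary in general. We do not know whether $p_1\ge\cdots\ge p_n$ when
$C=\bR^d$ and the $Z_k$ are independent centered Gaussians whose covariance
matrices decrease in the positive semidefinite order without being
proportional. Nor do we know whether the reversal in Appendix~A can occur for
spherical Gaussians.

\begin{thebibliography}{99}

\bibitem{DR} Y. Davydov and V. Rotar,
\emph{The distribution of argmaximum or a winner problem}, arXiv:2305.05967.

\bibitem{ERS} S. N. Evans, R. L. Rivest and P. B. Stark,
\emph{Leading the field: Fortune favors the bold in Thurstonian choice models},
Bernoulli \textbf{25} (2019), 26--46; arXiv:1409.5924.

\bibitem{GTW} A. Gaba, I. Tsetlin and R. L. Winkler,
\emph{Modifying variability and correlations in winner-take-all contests},
Oper. Res. \textbf{52} (2004), 384--395.

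\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser,
\emph{Estimating the probability that a given vector is in the convex hull of a
random sample}, arXiv:2101.04250.

\bibitem{KMTT} Z. Kabluchko, A. Marynych, D. Temesvari and C. Th\"ale,
\emph{Cones generated by random points on half-spheres and convex hulls of
Poisson point processes}, arXiv:1801.08008.

\bibitem{KT} Z. Kabluchko and A. Tarasov,
\emph{Absorption probabilities for random convex hulls: distribution-freeness
via the wall-crossing method}, arXiv:2608.16752.

\bibitem{KZ} Z. Kabluchko and D. Zaporozhets,
\emph{Absorption probabilities for Gaussian polytopes, and regular spherical
simplices}, arXiv:1704.04968.

\bibitem{Lab} P. T. Labo,
\emph{Rank distributions for independent normals with a single outlier},
arXiv:2401.00952.

\bibitem{Liu} R. Y. Liu,
\emph{On a notion of data depth based on random simplices},
Ann. Statist. \textbf{18} (1990), 405--414.

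\bibitem{Thu} L. L. Thurstone,
\emph{A law of comparative judgment}, Psychol. Rev. \textbf{34} (1927),
273--286.

\bibitem{WW} U. Wagner and E. Welzl,
\emph{A continuous analogue of the upper bound theorem},
Discrete Comput. Geom. \textbf{26} (2001), 205--219.

\bibitem{Wai} H. Wainer,
\emph{The most dangerous equation}, American Scientist \textbf{95} (2007),
249--256.

\bibitem{Wen} J. G. Wendel,
\emph{A problem in geometric probability}, Math. Scand. \textbf{11} (1962),
109--111.

\bibitem{ZMM} C. Zhang, B. Miao and T. Mao,
\emph{Asymptotic probabilities of attaining the maximum in heterogeneous
Gaussian samples}, arXiv:2605.21155.

\end{thebibliography}

\section*{Appendix A. Second place with two attributes}

Theorem~\ref{T:main} and Corollary~\ref{C:teams} suggest that, for $r\le n/2$,
a bolder item should be at least as likely to be placed among the first $r$ by
some judge. This is false for $d=2$, $C=\bR^2$, $n=6$ and $r=2$. Let
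\begin{gather*}
v_0=(0,1),\quad v_1=(-3,2),\quad v_2=(3,2),\\
v_3=(8,3),\quad v_4=(-1,1),\quad v_5=(1,1).
\end{gather*}
Let $Y$ be a uniform ordering of $\{0,\ldots,5\}$, and put $X_k=S_kv_{Y_k}$,
where the $S_k$ are IID fair signs independent of $Y$. For a small $\delta>0$,
put $\eta_1(0)=1+\delta$ and $\eta_k(0)=1-\delta$ for $k\ge2$. Put
$\eta_k(y)=1$ for all $k$ and all $y\ne0$. A direct check shows that the only
collinear triples of points $\pm v_y$ with distinct indices are
$\{v_4,v_0,v_5\}$ and its negative. So no three of the $Z_k$ are collinear, and
the hypotheses of Theorem~\ref{T:main} hold.

Say that a point is \emph{placed} if some judge ranks it first or second, that
is, if it lies outside the convex hull of some four of the other five points.
Let $s_y$ be the sign attached to $v_y$, and consider changing the multiplier
of $v_0$ from $1-\delta$ to $1+\delta$. This can affect whether a point is
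placed only if, at multiplier $1$, that point lies on a segment joining two
others. So only the moving point is affected, and only when $s_4=s_5=s_0$. By
symmetry we may take these three signs to be $+1$.

Let $\Delta$ be the triangle with vertices $s_1v_1,s_2v_2,s_3v_3$. If
$v_0\notin\Delta$, then some judge with nonzero first coordinate prefers $v_0$
to all three vertices. That judge also prefers $v_0$ to one of $v_4,v_5$, so
the moving point is placed for both multipliers.

We have $v_0\in\Delta$ exactly when $(s_1,s_2,s_3)$ is $(+,+,-)$ or $(+,-,+)$.
In these cases $v_0$ is interior to $\Delta$, and two vertices of $\Delta$ lie
above the line through $v_4$ and $v_5$. The judge $(0,1)$ ranks $(1-\delta)v_0$
second. The point $(1+\delta)v_0$ loses to some vertex of $\Delta$ for every
nonzero judge, so to be placed it must beat both $v_4$ and $v_5$. The judge must
then be a positive multiple of $(\theta,-1)$ with $|\theta|<\delta$, and such a
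judge prefers both upper vertices. Hence $(1+\delta)v_0$ is not placed.

The larger multiplier therefore lowers the probability that the moving point is
placed by $2/32$, and has no effect on the other points. Each item receives
$v_0$ with probability $1/6$, so
\[
\bP\{\text{item 1 is placed}\}=\bP\{\text{item 2 is placed}\}-\frac1{96}.
\]

\end{document}
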